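\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Dh}{\mathrm{D}_h}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\tr}{tr}

\title{Global Acceleration of Lie Heavy-Ball without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
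\maketitle

\begin{abstract}
A connected compact Lie group carries no nonconstant convex function, so the usual explanation of acceleration by momentum applies there only near a minimizer. We prove that smoothness can take the place of convexity. For every smooth potential, every initial point and every $\eta>0$, Lie Heavy-Ball with suitable constant parameters finds a point with gradient at most $\eps$ in $O(\eps^{-1/2-\eta})$ iterations. No restart, averaging or noise is used. Under a Polyak--{\L}ojasiewicz inequality with condition number $\kappa$, in a form that allows saddles and many local minima, $O(\kappa^{1/2+\eta}\log(1/\eps))$ iterations suffice. On every analytic potential, the {\L}ojasiewicz rate of gradient descent is squared, up to an arbitrarily small loss in the exponent. For $C^r$ potentials in dimension $m$ the loss is $\eta=O(m/r)$, and this order is optimal for the method. The results hold on every closed Riemannian manifold, with constants that depend on the manifold. The main step is a regularity theorem for weakly damped trajectories, proved with Lipschitz vector fields adapted to a polynomial.
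\end{abstract}

\section{Introduction}

On a convex function, $N$ steps of a good momentum method achieve what gradient descent achieves in $N^2$ steps \cite{nesterov}. Momentum is mostly used on nonconvex functions, and whether it keeps this quadratic advantage there is a basic question about it.

On a compact Lie group the question cannot be avoided, because every problem of interest is nonconvex. Kong and Tao \cite{kongtao} quantified the convergence of two discretizations of the momentum dynamics of \cite{taoohsawa}. Inside a strongly convex potential well with condition number $\kappa$, their Lie NAG-SC needs $O(\sqrt\kappa\log(1/\eps))$ iterations and Lie Heavy-Ball needs $O(\kappa\log(1/\eps))$. Outside such a well they obtain a monotone energy, but only for step sizes too small to accelerate. Their rates therefore cover neither the way to the well nor degenerate minima.

This article shows that the quadratic advantage holds globally, up to an arbitrarily small loss in the exponent, and already for Heavy-Ball. The contributions are as follows.
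\begin{itemize}
\item With no assumption beyond smoothness, $N$ iterations produce a gradient of size $N^{-2+o(1)}$. This is the exponent of accelerated \emph{convex} optimization.
\item The iteration bounds that gradient descent satisfies under a Polyak--{\L}ojasiewicz (P{\L}) or a {\L}ojasiewicz inequality are replaced, essentially, by their square roots. The initial point is arbitrary.
\item A lower bound shows that the loss in the exponent has the right order in both the dimension and the smoothness.
\end{itemize}

\subsection{Related work}

Accelerated rates on manifolds have mostly been proved under geodesic convexity \cite{ahnsra,kimyang,kongtao}. For nonconvex functions, dimension-free bounds for finding an $\eps$-stationary point are, up to logarithms, $\eps^{-7/4}$ with a Lipschitz Hessian and $\eps^{-5/3}$ with a Lipschitz third derivative \cite{guilty}. The exponent $7/4$ has been obtained on manifolds \cite{cb}, for the heavy-ball ODE \cite{omt}, and recently for simpler discrete methods \cite{continuized,ushiyama}. No dimension-free bound for a deterministic first-order method can be better than $\eps^{-8/5}$, however many derivatives are bounded \cite{lower}. We fix the manifold and determine the exponent of the momentum iteration itself.

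Under the P{\L} inequality, acceleration is known asymptotically near the minimizers \cite{polyak,kassing,fengyuan}, and globally under additional geometric conditions \cite{wang,hermant}. It is impossible in high dimension if only the gradient is Lipschitz \cite{yue}. Under a {\L}ojasiewicz inequality with exponent $\theta>1/2$, the standard descent analysis gives the rate $N^{-1/(2\theta-1)}$ for the function values \cite{attouchbolte}. That analysis extends to momentum \cite{josz}, but does not improve the exponent. The doubled exponent is known for convex functions under growth and flatness conditions \cite{adr}.

Goujaud, Taylor and Dieuleveut \cite{gtd} proved that no tuning of Heavy-Ball accelerates on the whole class of smooth strongly convex functions. Their cycles can be smoothed and dilated until the higher derivatives are small. Dilation enlarges the domain, on which our constants depend, so the two results are consistent.

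The proof borrows several ideas. Lipschitz vector fields adapted to a singular set, and the bounds on logarithmic derivatives behind them, come from the theory of Lipschitz stratifications \cite{mostowski,parusinski,hy}. We derive the version we need from the selection theorem of Fefferman and Shvartsman \cite{fs}. Palamodov \cite{palamodov} used vector fields from singularity theory in the virial identity of mechanics. Counting nearly critical values through Taylor polynomials is due to Yomdin \cite{yomdin}. Improving an approximation by blow-up and compactness is standard in elliptic regularity \cite{giaquinta}, and our limit equation resembles the projection formula of \cite{bdls}. The modified energy is in the spirit of backward error analysis \cite{hlw}, in particular of its version by interpolation \cite{skeel}.

\subsection{Main results}

Let $\G$ be a compact Lie group of dimension $m$, and let $U:\G\to\R$. We study Alg.~\ref{alg}, which is the Lie Heavy-Ball scheme of \cite{kongtao} without any change. Only the tuning differs. There the step size is proportional to the friction $\gamma$. Here it is $h=\gamma^{1/p}$ for a large integer $p$, so it hardly decreases with $\gamma$.

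\begin{algorithm}[H]
\textbf{Input:} step size $h$, friction $\gamma$, initial point $g_0\in\G$; set $\xi_0=0$\;
\For{$k=0,1,2,\dots$}{
$\xi_{k+1}=(1-\gamma h)\xi_k-h\,T_{g_k}\mathsf L_{g_k^{-1}}\nabla U(g_k)$\;
$g_{k+1}=g_k\exp(h\xi_{k+1})$\;
}
\caption{Lie Heavy-Ball}\label{alg}
\end{algorithm}

Suppose that $\|U\|_{C^{10mp}}\le1$ and that $\gamma$ is small, and put $\Delta=U(g_0)-\min U$. We prove that
\[
\min_{k\le\gamma^{-1-9/p}}|\nabla U(g_k)|\le\min\{\gamma^2,\ \gamma\sqrt\Delta\}.
\]
With $N\approx1/\gamma$, the two terms are the rates $N^{-2}$ and $\sqrt\Delta/N$ of the best methods for making the gradient of a convex function small \cite{kimfessler}. Table~\ref{tab} lists this result and its companions.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Information on $U$ & Gradient descent & Heavy-Ball & Result\\
\hline
Smoothness only & $\Omega(\eps^{-1})$ & $O(\eps^{-1/2-\eta})$ & Thm.~\ref{thm:smooth}\\
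Initial gap $\Delta\ge\eps^2$ & $O(\Delta/\eps^2)$ & $O((\Delta/\eps^2)^{1/2+\eta})$ & Thm.~\ref{thm:smooth}\\
P{\L}, condition number $\kappa$ & $O(\kappa\log\frac1\eps)$ & $O(\kappa^{1/2+\eta}\log\frac1\eps)$ & Thms.~\ref{thm:PL}, \ref{thm:well}\\
{\L}ojasiewicz exponent $\theta>\frac12$ & $O(\eps^{-(2-1/\theta)})$ & $O(\eps^{-(2-1/\theta)(1/2+\eta)}\log\frac1\eps)$ & Cor.~\ref{cor:analytic}\\
\hline
\end{tabular}
\caption{Iterations until $|\nabla U|\le\eps$, with $\eta=9/(2p)$. The second column is for a bounded learning rate.}\label{tab}
\end{table}

\begin{remark}[Scope]
The constants are uniform over the unit ball of $C^{10mp}$ and over the initial point. They depend on the manifold and on $p$, and they are not explicit, because one step of the proof uses compactness. In view of \cite{lower}, dependence on the manifold is to be expected. The theorems describe the momentum iteration, and they do not claim optimal query complexity in fixed dimension, where one could interpolate $U$ on a grid. Except in Thm.~\ref{thm:well}, the point found is nearly stationary and may be close to a saddle. We do not analyze Lie NAG-SC.
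\end{remark}

\section{Preliminaries and setup}

\subsection{Lie groups and optimization dynamics}

As in \cite{kongtao}, $\G$ carries a bi-invariant metric. Its geodesics are the curves $t\mapsto g\exp(t\xi)$, and the left-trivialized velocity is constant along them. In terms of $v_k=T_e\mathsf L_{g_k}\xi_k$, Alg.~\ref{alg} therefore reads
\begin{equation}\label{eq:HB}
v_k^+=(1-\gamma h)v_k-h\nabla U(g_k),\qquad (g_{k+1},v_{k+1})=\varphi^h(g_k,v_k^+),\qquad v_0=0,
\end{equation}
where $\varphi^t$ is the geodesic flow. This makes sense on any compact smooth Riemannian manifold $\M$ without boundary. We work in that generality, with $m=\dim\M\ge1$. The group structure is what makes the iteration cheap to implement.

\subsection{Assumption on potential function and parameters}

\begin{assumption}\label{ass}
$p\ge1$ is an integer, $r=10mp$, and $U\in C^r(\M)$ satisfies $\|U\|_{C^r}:=\max_{0\le j\le r}\sup|\nabla^jU|\le1$. The parameters satisfy $\gamma=h^p$ and $0<h\le h_0$, where $h_0$ is a sufficiently small constant depending only on $\M$ and $p$.
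\end{assumption}

This assumption is in force unless stated otherwise. The bound $1$ is a normalization: running \eqref{eq:HB} on $U/B$ with parameters $(h,\gamma)$ gives the same points as running it on $U$ with $(h/\sqrt B,\gamma\sqrt B)$. Positive constants $C,c$, and those in $O(\cdot)$, depend only on $\M$ and $p$ unless we say otherwise. For an interval $I$ we write $\avg_If=|I|^{-1}\int_If$ and $\rms_If=(\avg_I|f|^2)^{1/2}$.

\subsection{Lipschitz selections and semialgebraic sets}

\begin{theorem}[{Finiteness principle \cite[Thm.~1.1]{fs}}]\label{thm:fs}
Let $F$ assign a nonempty compact convex subset of $\R^d$ to each point of a metric space. Suppose that on every subset with at most $2^d$ points there is a $\Lambda$-Lipschitz map $V$ with $V(y)\in F(y)$. Then there is such a map on the whole space with Lipschitz constant at most $C_d\Lambda$, where $C_d$ depends only on $d$.
\end{theorem}

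We also use the following textbook facts \cite{bcr,vdd}. A set defined by a first-order formula in polynomial inequalities is semialgebraic. A point can be chosen semialgebraically from each nonempty member of a semialgebraic family of sets. The discontinuities of a semialgebraic function on $\R^j$ form a set with empty interior. A semialgebraic set is a finite disjoint union of \emph{cells}, that is, of images of smooth semialgebraic embeddings $\R^j\to\R^d$. Finally, $\dim(\overline Z\setminus Z)<\dim Z$ for every nonempty semialgebraic $Z$.

\section{Modified energy and its dissipation}

For the ODE $\nabla_t\dot g=-\gamma\dot g-\nabla U(g)$, the energy $U+\frac12|\dot g|^2$ decreases at the rate $\gamma|\dot g|^2$. The same is true for the iteration, although $h$ is now much larger than $\gamma$. Put
\[
A_k=|v_k|+|\nabla U(g_k)|,\qquad A(t)=A_{\lfloor t/h\rfloor}.
\]

\begin{theorem}[Modified energy]\label{thm:energy}
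There are a smooth curve $g(t)$ with $g(kh)=g_k$ and a function $E(t)$ such that, for all $t\ge0$, we have $A\le4$, $|\dot g|\le CA$, and
\begin{gather}
E=U(g)+\tfrac12|\dot g|^2+O(hA^2),\qquad \dot E=-\gamma|\dot g|^2+O(h\gamma A^2),\label{eq:E}\\
U(g)-Ch|\nabla U(g)|^2\le E\le U(g_0)+Ch|\nabla U(g_0)|^2.\label{eq:sandwich}
\end{gather}
Moreover, for every interval $J\subset[0,\infty)$ of length at least $1$,
\begin{equation}\label{eq:A}
\int_JA^2\le C\int_J|\dot g|^2 .
\end{equation}
\end{theorem}

We follow the energy over time windows that are slightly longer than the friction time $1/\gamma$.

\begin{definition}[Slow and fast windows]
Let $\tau=h^{-2}/\gamma$. For $i\ge0$ put
\[
I_i=[i\tau,(i+1)\tau],\qquad E_i=E(i\tau),\qquad D_i=\gamma\int_{I_i}|\dot g|^2 .
\]
The window $I_i$ is \emph{slow} if $D_i\le h^4\gamma^2$, and \emph{fast} otherwise.
\end{definition}

A window lasts $h^{-p-3}$ iterations. By \eqref{eq:E} and \eqref{eq:A},
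\begin{equation}\label{eq:drop}
E_i-E_{i+1}=(1+O(h))D_i,\qquad -CD_i\le E(t')-E(t)\le ChD_i\quad(t\le t'\text{ in }I_i).
\end{equation}
In particular, \emph{the values $E_i$ of the windows with $D_i>\lambda$ are at least $\lambda/2$ apart}.

The energy balance alone would allow about $h^{-4}\gamma^{-2}$ fast windows. There are far fewer.

\begin{theorem}[Fast windows are rare]\label{thm:fast}
The whole trajectory has at most $h^{-5}$ fast windows.
\end{theorem}

Convex analyses pair the gradient with the vector field $x-x_*$, or with $\log g_*^{-1}g$ on a group. For this theorem it is enough to have a Lipschitz vector field along which $U$ increases near the current energy level. We show that every smooth function has one, outside a small set of levels (Cor.~\ref{cor:field}).

The next theorem is the core of the article.

\begin{theorem}[Slow windows contain a small gradient]\label{thm:slow}
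Every slow window $I_i$ contains a time $kh$ with
\[
|v_k|^2\le ChD_i,\qquad |\nabla U(g_k)|^2\le Ch\gamma^2D_i .
\]
\end{theorem}

A gradient step lowers $U$ by about $|\nabla U|^2$. Thus a slow window, of roughly $\gamma^{-1}$ iterations, lowers the energy as much as $\gamma^{-2}$ gradient steps would.

Thm.~\ref{thm:slow} would be clear if the acceleration were negligible, since then $\nabla U\approx-\gamma\dot g$. But a trajectory may oscillate across a narrow valley with small speed and large gradient, and its motion along the valley might keep feeding the oscillation. Averaging over time only shows that a \emph{mean} of gradients is small. We prove that the oscillation cannot persist. If the trajectory is close to a polynomial curve on some interval, then it is much closer to another one on a subinterval (Lemma~\ref{lem:improve}). Iterating this gives a time at which the acceleration is negligible.

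\section{Convergence of Lie Heavy-Ball in discrete time}

\begin{theorem}[Convergence rate for smooth potentials]\label{thm:smooth}
For every $g_0$ there is $k\le\gamma^{-1-9/p}$ such that
\[
|\nabla U(g_k)|\le\gamma\min\Big\{\gamma,\ \sqrt{U(g_0)-\min U}\Big\}.
\]
In particular, for small $\eps$ the choice $\gamma=\sqrt\eps$ gives $|\nabla U(g_k)|\le\eps$ within $\eps^{-1/2-45m/r}$ iterations.
\end{theorem}

On a compact manifold the usual P{\L} inequality fails at the maximum of any nonconstant $U$. We use a version with several levels. Every Morse or Morse--Bott function satisfies it for some $\kappa$ independent of $\eps$, with $S$ the set of critical values.

\begin{theorem}[Global convergence rate under a P{\L} inequality]\label{thm:PL}
Let $S\subset\R$ be finite and nonempty, and let $0<\eps\le1/2$. Suppose that
\begin{equation}\label{eq:PL}
\dist(U(g),S)\le\kappa|\nabla U(g)|^2\qquad\text{whenever }|\nabla U(g)|>\eps .
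\end{equation}
If $\gamma\le\kappa^{-1/2}$, then for every $g_0$ there is $k\le|S|\,\gamma^{-1-9/p}\log(1/\eps)$ with $|\nabla U(g_k)|\le\eps$.
\end{theorem}

In a single potential well, the estimate holds for every iterate.

\begin{theorem}[Linear convergence in a potential well]\label{thm:well}
Let $S_0$ be a connected component of $\{U\le u\}$, let $U_*=\min_{S_0}U$, and suppose that $U-U_*\le\kappa|\nabla U|^2$ on $S_0$. If $g_0\in S_0$, $U(g_0)\le(u+U_*)/2$ and $\gamma\le\kappa^{-1/2}$, then for all $k\ge0$
\[
0\le U(g_k)-U_*\le2\exp(-k\gamma^{1+9/p})\,(U(g_0)-U_*).
\]
\end{theorem}

For large $\kappa$ and $\gamma=\kappa^{-1/2}$, the contraction factor is $\exp(-\kappa^{-1/2-\eta})$. The Heavy-Ball factor in \cite{kongtao} is $(1+1/(16\kappa))^{-1}$. That bound needs only a Lipschitz gradient and has explicit constants, but it requires the well to be strongly convex.

\begin{corollary}[Analytic potentials]\label{cor:analytic}
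Let $U$ be analytic on a compact Lie group, and let $S$ be its finite set of critical values. By the {\L}ojasiewicz inequality \cite{loj} and compactness, $\dist(U,S)^\theta\le C_U|\nabla U|$ on $\G$ for some $\theta\in[\frac12,1)$. For every $\eta>0$, Lie Heavy-Ball with suitable constant parameters reaches $|\nabla U|\le\eps$ and $\dist(U,S)=O(\eps^{1/\theta})$ from every initial point within
\[
O\big(\eps^{-(2-1/\theta)(1/2+\eta)}\log(1/\eps)\big)
\]
iterations. Here the constants depend on $U$ and $\eta$.
\end{corollary}

For $\theta>1/2$ and a budget of $N$ iterations, the error in the function value is thus $N^{-2/(2\theta-1)+o(1)}$. This is the square of the rate of gradient descent.

\begin{remark}[Euclidean space]
The results apply to Polyak's method on $\R^m$ when $\{U\le U(g_0)+1\}$ is bounded. Change $U$ outside a ball containing this set so that it becomes periodic, and normalize it. For small $h$, \eqref{eq:sandwich} keeps the curve $g(t)$ in the sublevel set, so the iterates are unaffected.
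\end{remark}

On a torus, gradient descent with a bounded learning rate needs $\Omega(1/\eps)$ steps for $U=-2\eps\sin x_1$, starting from $x=0$. So its worst case is indeed quadratically slower. For Heavy-Ball, the loss $m/r$ in Thm.~\ref{thm:smooth} cannot be removed by any tuning.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\G=\R^m/(2\pi\mathbb Z)^m$ with $m\ge2$, and let $r>2m+2$ be any integer. For every small $\eps$ there are $g_0$ and $U$ with $\|U\|_{C^r}\le1$ such that the following holds. For all parameters $h_k\in(0,1]$ and $\gamma_k\in[0,1/h_k]$, which may change from step to step, Alg.~\ref{alg} has
\[
|\nabla U(g_k)|>\eps\qquad\text{for all }k\le c(m,r)\,\eps^{-\frac12-\frac{m-1}{2(r+m-1)}} .
\]
\end{theorem}

\section{Application to the eigen decomposition problem}

The test problem of \cite{kongtao} is Brockett's potential $U(X)=\tr(X^\top BXN)$ on $\mathsf{SO}(n)$, where $B$ is symmetric and $N=\operatorname{diag}(1,\dots,n)$. The experiments there fix $n$ and let the condition number grow. In this regime Thm.~\ref{thm:PL} gives acceleration from every initial point.

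\begin{corollary}\label{cor:eig}
Fix $n$ and $\eta>0$. Suppose that $\|B\|_{\mathrm{op}}\le1$ and that the eigenvalues of $B$ are at least $\mu$ apart. With constant parameters depending only on $n,\eta,\mu$, and from every $X_0\in\mathsf{SO}(n)$, Lie Heavy-Ball makes the off-diagonal part of $X^\top BX$ at most $\eps\le1/2$ in Frobenius norm within $C(n,\eta)\,\mu^{-1/2-\eta}\log(1/\eps)$ iterations.
\end{corollary}

\begin{thebibliography}{99}\small
\bibitem{ahnsra} K.~Ahn and S.~Sra. From Nesterov's estimate sequence to Riemannian acceleration. \emph{COLT}, 2020.
\bibitem{attouchbolte} H.~Attouch and J.~Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.} 116, 2009.
\bibitem{adr} J.-F.~Aujol, C.~Dossal and A.~Rondepierre. Optimal convergence rates for Nesterov acceleration. \emph{SIAM J. Optim.} 29, 2019.
\bibitem{bcr} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
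\bibitem{bdls} J.~Bolte, A.~Daniilidis, A.~Lewis and M.~Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.} 18, 2007.
\bibitem{guilty} Y.~Carmon, J.~Duchi, O.~Hinder and A.~Sidford. ``Convex until proven guilty'': dimension-free acceleration of gradient descent on non-convex functions. \emph{ICML}, 2017.
\bibitem{lower} Y.~Carmon, J.~Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points II: first-order methods. \emph{Math. Program.} 185, 2021.
\bibitem{cb} C.~Criscitiello and N.~Boumal. An accelerated first-order method for non-convex optimization on manifolds. \emph{Found. Comput. Math.} 23, 2023.
\bibitem{vdd} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{fs} C.~Fefferman and P.~Shvartsman. Sharp finiteness principles for Lipschitz selections. \emph{Geom. Funct. Anal.} 28, 2018. arXiv:1801.00325.
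\bibitem{fengyuan} Z.~Feng and H.~Yuan. Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak--{\L}ojasiewicz inequality. arXiv:2603.21516, 2026.
\bibitem{giaquinta} M.~Giaquinta. \emph{Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems}. Princeton University Press, 1983.
\bibitem{gtd} B.~Goujaud, A.~Taylor and A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
\bibitem{hlw} E.~Hairer, C.~Lubich and G.~Wanner. \emph{Geometric Numerical Integration}. Springer, 2006.
\bibitem{hy} I.~Halupczok and Y.~Yin. Lipschitz stratifications in power-bounded o-minimal fields. \emph{J. Eur. Math. Soc.} 20, 2018.
\bibitem{hermant} J.~Hermant. Acceleration for Polyak--{\L}ojasiewicz functions with a gradient aiming condition. arXiv:2602.10022, 2026.
\bibitem{continuized} J.~Hermant, J.-F.~Aujol, C.~Dossal, L.~Huang, A.~Rondepierre and I.~Waldspurger. Continuized Nesterov momentum achieves the $O(\eps^{-7/4})$ complexity in smooth nonconvex optimization. arXiv:2602.05504, 2026.
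\bibitem{josz} C.~Josz, L.~Lai and X.~Li. Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients. arXiv:2307.03331, 2023.
\bibitem{kassing} S.~Kassing and S.~Weissmann. Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak--{\L}ojasiewicz inequality. arXiv:2410.16849, 2024.
\bibitem{kimfessler} D.~Kim and J.~Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. \emph{J. Optim. Theory Appl.} 188, 2021.
\bibitem{kimyang} J.~Kim and I.~Yang. Accelerated gradient methods for geodesically convex optimization: tractable algorithms and convergence analysis. \emph{ICML}, 2022.
\bibitem{kongtao} L.~Kong and M.~Tao. Quantitative convergences of Lie group momentum optimizers. arXiv:2405.20390, 2024.
\bibitem{loj} S.~{\L}ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'equations aux d\'eriv\'ees partielles}, CNRS, 1963.
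\bibitem{mostowski} T.~Mostowski. Lipschitz equisingularity. \emph{Dissertationes Math.} 243, 1985.
\bibitem{nesterov} Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.} 27, 1983.
\bibitem{omt} K.~Okamura, N.~Marumo and A.~Takeda. Heavy-ball differential equation achieves $O(\eps^{-7/4})$ convergence for nonconvex functions. Preprint, 2024.
\bibitem{palamodov} V.~Palamodov. Stability of motion and algebraic geometry. \emph{Amer. Math. Soc. Transl. Ser.~2} 168, 1995.
\bibitem{parlett} B.~Parlett. \emph{The Symmetric Eigenvalue Problem}. SIAM, 1998.
\bibitem{parusinski} A.~Parusi\'nski. Lipschitz stratification of subanalytic sets. \emph{Ann. Sci. \'Ecole Norm. Sup.} 27, 1994.
\bibitem{polyak} B.~Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.} 4, 1964.
\bibitem{skeel} R.~Skeel and D.~Hardy. Practical construction of modified Hamiltonians. \emph{SIAM J. Sci. Comput.} 23, 2001.
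\bibitem{taoohsawa} M.~Tao and T.~Ohsawa. Variational optimization on Lie groups, with examples of leading (generalized) eigenvalue problems. \emph{AISTATS}, 2020.
\bibitem{ushiyama} K.~Ushiyama and S.~Sato. A restart-free accelerated algorithm for nonconvex minimization: continuous- and discrete-time analysis. arXiv:2606.30050, 2026.
\bibitem{wang} J.-K.~Wang, C.-H.~Lin, A.~Wibisono and B.~Hu. Provable acceleration of heavy ball beyond quadratics for a class of Polyak--{\L}ojasiewicz functions when the non-convexity is averaged-out. \emph{ICML}, 2022.
\bibitem{yomdin} Y.~Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.} 264, 1983.
\bibitem{yue} P.~Yue, C.~Fang and Z.~Lin. On the lower bound of minimizing Polyak--{\L}ojasiewicz functions. \emph{COLT}, 2023.
\end{thebibliography}

\appendix

\section{Properties of polynomials and smooth functions}

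For $u\in\R^j$, let $B_{\mathbb C}(u,\delta)$ be the open ball in $\mathbb C^j$. In the first two lemmas the constants depend only on the data in the first sentence of the statement.

\begin{lemma}[Logarithmic derivatives]\label{lem:log}
Let $\phi_a(u)$ be a real semialgebraic function of a parameter $a$ and of $u\in\R^j$. There is $C$ such that, for every $a$, some nonzero real polynomial $R$ of degree at most $C$ has the following property. If $R$ has no zero in $B_{\mathbb C}(u,\delta)$, then $\phi_a$ is analytic near $u$ and $|\nabla\phi_a(u)|\le C|\phi_a(u)|/\delta$.
\end{lemma}

\begin{proof}
A semialgebraic set with empty interior lies in the zero set of the product of the nonzero polynomials in its description. The graph of $\phi_a$ and its set of discontinuities have empty interior, and they are fibers of fixed semialgebraic sets. Hence there are nonzero polynomials $P(u,y)=\sum_iP_i(u)y^i$ and $Q(u)$ of bounded degree such that $P(u,\phi_a(u))=0$ for all $u$, and $\phi_a$ is continuous where $Q\ne0$. Take $P$ square-free. Let $R$ be the product of $Q$, the discriminant of $P$ in $y$, and all the nonzero $P_i$.

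Suppose $R$ has no zero in $B_{\mathbb C}(u,\delta)$. There the roots of $P$ are holomorphic functions that are pairwise distinct at every point. By continuity, $\phi_a$ agrees on the real ball with one of them, say $\phi$. Either $\phi\equiv0$ and we are done, or $\phi$ has no zero. Indeed, if $P_0\not\equiv0$ then no root vanishes, and if $P_0\equiv0$ then one root is identically zero and the others avoid it.

Factor a nonzero $P_i$ on each complex line through $u$. This shows that $|P_i|$ stays within a bounded factor of $|P_i(u)|$ on $B_{\mathbb C}(u,\delta/2)$. Since $\sum_iP_i\phi^i=0$, the two largest terms of this sum are comparable at each point. So on the half ball, $\log|\phi|$ is within $C$ of one of the boundedly many numbers $(l-i)^{-1}\log|P_i(u)/P_l(u)|$. The half ball is connected, so $|\phi|\le C|\phi(u)|$ on it. Cauchy's estimate finishes the proof.
\end{proof}

\begin{lemma}[Lipschitz fields adapted to a polynomial]\label{lem:field}
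Let $\psi:\R^j\to\R^d$ be smooth and semialgebraic, and let $d_0\in\mathbb N$. There is $C$ such that, for every polynomial $f$ on $\R^d$ of degree at most $d_0$ and every $\delta>0$, some nonzero real polynomial $R$ on $\R^j$ of degree at most $C$ has the following property. If $R$ has no zero in $B_{\mathbb C}(u,\delta)$, then for every unit vector $a\in\R^j$ there is $V:\R^d\to\R^d$ with
\[
V(\psi(u))=d\psi(u)a,\qquad\Lip V\le C/\delta,\qquad|\ip V{\nabla f}|\le(C/\delta)|f|\ \text{ on }\R^d .
\]
\end{lemma}

It is essential that $C$ does not depend on the coefficients of $f$.

\begin{proof}
By taking linear combinations of fields and products of polynomials, it suffices to treat a coordinate vector $a=e_i$. Put $y_0=\psi(u)$ and $V_0=\partial_i\psi(u)$. For $\Lambda>0$, call $(y_1,\dots,y_{2^d})$ an \emph{obstruction} for $(f,\Lambda,u)$ if no vectors $V_1,\dots,V_{2^d}$ satisfy
\begin{equation}\label{eq:finite}
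|V_k-V_l|\le\Lambda|y_k-y_l|,\qquad|\ip{V_k}{\nabla f(y_k)}|\le\Lambda|f(y_k)|\qquad(0\le k,l\le2^d).
\end{equation}
This is a semialgebraic condition on the coefficients of $f$, on $\Lambda$, on $u$ and on the points. Choose semialgebraic maps $y_k(f,\Lambda,u)$, $k\ge1$, that form an obstruction whenever one exists, and vanish otherwise.

Apply Lemma~\ref{lem:log}, with parameter $(f,\Lambda)$, to the coordinates of all the differences $y_k-y_l$ and to the functions $f(y_k)$. Let $C_0$ be the largest of the constants. Now set $\Lambda=C_0/\delta$, and let $R$ be the product of the polynomials obtained for $(f,\Lambda)$. If $R$ has no zero in $B_{\mathbb C}(u,\delta)$, then the vectors $V_k=\partial y_k/\partial u_i$ exist and satisfy \eqref{eq:finite}. So the chosen tuple is not an obstruction, and therefore no obstruction exists at $u$.

It follows that the compact convex sets
\[
F(y)=\{V:\ |V-V_0|\le\Lambda|y-y_0|,\ \ |\ip V{\nabla f(y)}|\le\Lambda|f(y)|\},\qquad y\in\R^d,
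\]
are nonempty and satisfy the hypothesis of Thm.~\ref{thm:fs}. The resulting selection is the required field.
\end{proof}

\begin{corollary}[A substitute for convexity]\label{cor:field}
For every $\delta\in(0,1]$ there is a union $B_\delta$ of at most $C\delta^{-m/r}$ intervals of length $2\delta$ with the following property. For every real $e\notin B_\delta$ there is a vector field $V$ on $\M$ with $|V|+\Lip V\le C$ and
\[
\ip V{\nabla U}\ge\delta-C|U-e|\qquad\text{on }\M .
\]
\end{corollary}

\begin{proof}
First let $P$ be a polynomial on $\R^m$ of degree less than $r$. Apply Lemma~\ref{lem:field} with $\psi(u)=(0,u)\in\R^m\times\R$, and call its constant $C_1$. Take $f(x,w)=P(\lambda x)-w$ with $\lambda=2C_1/\delta$. If $e$ is farther than $\delta$ from the real parts of the roots of $R$, we obtain a field $(V^x,V^w)$ that equals $(0,1)$ at $(0,e)$. For $|y|\le1$ we have $V^w(y/\lambda,e)\ge1/2$. So $V_P(y)=\delta\lambda V^x(y/\lambda,e)$ satisfies
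\[
V_P(0)=0,\qquad\Lip V_P\le C_1,\qquad\ip{V_P}{\nabla P}\ge\delta/2-C_1|P-e|\quad(|y|\le1).
\]

Cover $\M$ by at most $C\rho^{-m}$ normal coordinate balls of radius $\rho=c\delta^{1/r}$ with bounded overlap. Take a subordinate partition of unity $\chi_l$ with $|\nabla\chi_l|\le C/\rho$. Let $P_l$ be the Taylor polynomial of $U$ of degree $r-1$ at the center of the $l$-th ball, and let $B_\delta$ collect the excluded intervals of all the $P_l$. In that ball $|V_{P_l}|\le C\rho$, so
\[
dU(V_{P_l})\ge\delta/2-C_1|U-e|-C\rho^r\ge\delta/4-C_1|U-e|
\]
if $c$ is small. Set $V=4\sum_l\chi_lV_{P_l}$. It is $C$-Lipschitz because $|\nabla\chi_l||V_{P_l}|\le C$.
\end{proof}

\section{More details about the modified energy}

Embed $\M$ isometrically in a Euclidean space, and put $M=3p+6$. Note that $M+1\le r$.

\begin{proof}[Proof of Thm.~\ref{thm:energy}]
Put $g_{-1}=g_0$ and $v_{-1}=h\nabla U(g_0)/(1-\gamma h)$, so that the step in \eqref{eq:HB} also holds for $k=-1$. We first assume that $|v_k|\le6$ for the indices involved, and remove this assumption at the end.

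\emph{Differences.} The states $y_k=(g_k,v_k)$ satisfy $y_{k+1}=y_k+h\Phi(y_k)$, where
\[
\Phi(g,v)=\big(v^++O(h|v^+|^2),\ -\gamma v-\nabla U(g)+O(|v^+|^2)\big).
\]
Since $v=v^++h(\gamma v+\nabla U)$, the norm $|\Phi(y_k)|$ is comparable to $A_k$. On $\{|v|\le6\}$ the $C^M$ norm of $\Phi$ is bounded uniformly in $h$, and we extend $\Phi$ to the ambient space with this property. From $|\Phi(y_{k+1})-\Phi(y_k)|\le Ch|\Phi(y_k)|$ we see that $A$ changes by at most a bounded factor in unit time.

The $j$-th forward difference is $\delta^jy_k=h^j\Phi_j(y_k)$, where
\[
\Phi_1=\Phi,\qquad\Phi_{j+1}(y)=\Big(\int_0^1d\Phi_j(y+sh\Phi(y))\,ds\Big)\Phi(y).
\]
By induction, $\Phi_j$ is bounded in $C^{M+1-j}$, and $|\delta^jg_k|\le Ch^jA_k$ for $1\le j\le M+1$.

\emph{Interpolation.} Let $P_k(t)=\sum_{j=0}^M\binom{t/h-k}j\delta^jg_k$, which interpolates $g_k,\dots,g_{k+M}$. Then $P_{k+1}-P_k=\binom{t/h-k-1}M\delta^{M+1}g_k$. Fix a smooth $\chi$ supported in $(-1,1)$ with $\sum_k\chi(\cdot-k)=1$. For $t\ge-h$, let $g(t)$ be the nearest point of $\M$ to $\sum_k\chi(t/h-k)P_k(t)$. Then $g(kh)=g_k$, and the bounds on the differences give
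\begin{equation}\label{eq:der}
|g^{(j)}|\le CA\qquad(1\le j\le M+1).
\end{equation}
For $t\ge0$ define, using the Riemannian logarithm,
\[
v(t)=-h^{-1}\log_{g(t)}g(t-h),\qquad v^+(t)=h^{-1}\log_{g(t)}g(t+h).
\]
These equal $v_k$ and $v_k^+$ at $t=kh$. Near the diagonal, $\log_ab$ is a smooth matrix function of $(a,b)$ applied to $b-a$. Hence the derivatives of $v$ and $v^+$ up to order $M$ are $O(A)$, and both $v$ and $v^+$ equal $\dot g+O(hA)$. Define the residual
\begin{equation}\label{eq:res}
e=\nabla U(g)+\frac{v^+-v}h+\gamma v .
\end{equation}
It vanishes at every time $kh$, and its $M$-th derivative is $O(A/h)$. By Rolle's theorem,
\begin{equation}\label{eq:resbound}
|e|\le Ch^{M-1}A\le Ch\gamma A .
\end{equation}
The vectors $v^+(t)$ and $v(t+h)$ are the velocities at the two ends of one geodesic, so they differ by $O(h|v^+|^2)$. With $\bar v(t)=h^{-1}\int_t^{t+h}v$, we get
\begin{equation}\label{eq:newton}
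\nabla U(g)=-\tfrac d{dt}\bar v-\gamma v+e+O(|v^+|^2).
\end{equation}

\emph{Proof of \eqref{eq:A}.} We have $|\frac d{dt}\bar v|\le C(|\dot g|+|\ddot g|+hA)$. So \eqref{eq:newton} gives $A\le C(|\dot g|+|\ddot g|)$ for small $h$. On a unit interval $J$, for any $s>0$,
\[
\sup_J(|\dot g|+|\ddot g|)\le s\sup_J|g^{(3)}|+C_s\|\dot g\|_{L^2(J)} .
\]
By \eqref{eq:der}, a small fixed $s$ gives $\sup_JA\le C\|\dot g\|_{L^2(J)}$. This implies \eqref{eq:A}.

\emph{Energy.} Put
\[
E(t)=U(g(t))+\frac1h\int_t^{t+h}\ip v{\dot g}-\frac12|v^+(t)|^2 .
\]
Since $h|v^+|=\dist(g(t),g(t+h))$, the first variation formula gives
\[
\frac d{dt}\frac12|v^+|^2=\frac{\ip v{\dot g}(t+h)-\ip{v^+}{\dot g}(t)}h .
\]
Therefore $\dot E=\ip{\nabla U+(v^+-v)/h}{\dot g}=\ip{e-\gamma v}{\dot g}$. Both parts of \eqref{eq:E} follow.

The lower bound in \eqref{eq:sandwich} follows from \eqref{eq:E} and $A\le C(|\dot g|+|\nabla U(g)|)$. For the upper bound, note that $A_0=|\nabla U(g_0)|$ and $|\dot g(0)|\le ChA_0$. So $E\le U(g_0)+ChA_0^2$ on $[0,1]$. For $t\ge1$, \eqref{eq:E} and \eqref{eq:A} give $E(t)\le E(0)$.

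\emph{The a priori bound.} Suppose $|v_k|\le3$ for $k\le k_1$. Since $|v_{k+1}|\le|v_k|+h$, we have $|v_k|\le6$ for $k\le k_1+3/h$. The construction at time $t$ uses only iterates within $O(1)$ steps of $t/h$. So all the estimates above hold up to time $k_1h+2$. They give $\frac12|v_{k_1+1}|^2\le2+Ch$, hence $|v_{k_1+1}|\le3$. By induction this bound holds for all $k$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:fast}]
By \eqref{eq:E}, \eqref{eq:A} and \eqref{eq:drop},
\begin{equation}\label{eq:avgs}
\avg_{I_i}A^2\le CD_i,\qquad\avg_{I_i}|U(g)-E_i|\le CD_i .
\end{equation}
Suppose that $\delta\le1$ and $E_i\notin B_\delta$. Let $V$ be the field of Cor.~\ref{cor:field} for the level $E_i$. The weight $\phi(t)=\frac2\tau\sin^2(\pi t/\tau)$ has integral $1$ on $I_i$, vanishes at its ends, and satisfies $|\dot\phi|\le C\gamma/\tau$. Pair \eqref{eq:newton} with $\phi V(g)$ and integrate by parts, using $|\frac d{dt}V(g)|\le CA$. This gives
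\[
\delta-CD_i\le\int_{I_i}\phi\,\ip V{\nabla U}\le C\avg_{I_i}(A^2+\gamma A)\le C(D_i+\gamma^2).
\]

Now fix $\lambda>0$ and put $\delta=C_2(\lambda+\gamma^2)$ with a large constant $C_2$. If $\delta\le1$, the last inequality shows that every window with $\lambda<D_i\le2\lambda$ has $E_i\in B_\delta$. These values are at least $\lambda/2$ apart, so there are at most
\[
C(\lambda+\gamma^2)^{1-m/r}/\lambda
\]
such windows. The same bound holds if $\delta>1$, because $E$ is bounded. Summing over $\lambda=2^jh^4\gamma^2$, $j\ge0$, gives at most $Ch^{-4}\gamma^{-2m/r}=Ch^{-21/5}\le h^{-5}$ fast windows.
\end{proof}

\section{More details about slow windows}

\subsection{A compactness lemma}

The following lemma concerns polynomial potentials with no bound on their coefficients. Think of the equation $\epsilon_nz_n''+z_n'=-\nabla_zW_n$ with $\epsilon_n\to0$, for which $\alpha_n=\epsilon_nz_n'$ and $\beta_n=\frac12\epsilon_n|z_n'|^2$. We write $o_1$ for any sequence of functions tending to zero in $L^1$.

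\begin{lemma}\label{lem:compact}
Let $J_0$ be a compact interval, and let $W_n(s,z)$ be polynomials of bounded degree on $\R\times\R^m$. Let $z_n\in C^1(J_0,\R^m)$ be bounded in $H^1$, and let $w_n(s)=W_n(s,z_n(s))$ be bounded in $L^1$. Suppose that
\begin{align}
-\nabla_zW_n(s,z_n)&=z_n'+\alpha_n'+o_1,\label{eq:force}\\
-\ip{\nabla_zW_n(s,z_n)}{z_n'}&=|z_n'|^2+\beta_n'+o_1,\label{eq:power}
\end{align}
where $\alpha_n,\beta_n$ are $C^1$, $\alpha_n\to0$ in $L^2$, and $\beta_n\to0$ in $L^1$. Then there are a nondegenerate compact interval $J\subset J_0$ and $C^\infty$ functions $z,w$ on $J$ such that, along a subsequence, $z_n\to z$ strongly in $H^1(J)$ and $w_n\to w$ in $L^1(J)$.
\end{lemma}

\begin{proof}
In this proof the constants may depend on the sequence, but not on $n$. We pass to subsequences freely. Thus $z_n\to z$ uniformly and weakly in $H^1$, and $|z_n'|^2ds$ converges weakly to a finite measure $\lambda$. The images of Lebesgue measure under $s\mapsto(s,z_n(s),w_n(s))$ are tight, and they converge weakly to a measure $\nu$ on $\R^{m+2}$. The $s$-marginal of $\nu$ is Lebesgue measure on $J_0$. Let $Y$ be the support of $\nu$, and put
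\[
f_n(s,z,w)=W_n(s,z)-w .
\]
We write vectors in $\R^{m+2}$ as $V=(V^s,V^z,V^w)$.

\emph{Step 1: a manifold that carries the limit.} Among all open sets $\Omega$ meeting $Y$ and all semialgebraic sets $Z\supset Y\cap\Omega$, choose a pair with $j=\dim Z$ minimal. Then $j\ge1$, since $\nu$ has no atoms. Split $Z$ into cells. By minimality, some point of $Y\cap\Omega$ lies neither in a cell of dimension less than $j$ nor in $\overline{Z'}\setminus Z'$ for any cell $Z'$. Shrinking $\Omega$ around this point, we get $Y\cap\Omega\subset\Sigma$ for a single cell $\Sigma=\psi(\R^j)$.

Again by minimality, no nonzero polynomial vanishes on $T=\psi^{-1}(Y\cap\Omega)$. Let $C$ be the constant of Lemma~\ref{lem:field} for $\psi$ and a bound on the degrees of the $f_n$. The unit sphere in the space of polynomials of degree at most $C$ is compact. Hence there are finitely many points $u_l\in T$ and a number $\delta>0$ such that each nonzero polynomial of this degree has no zero in one of the balls $B_{\mathbb C}(u_l,2\delta)$.

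Apply Lemma~\ref{lem:field} to $f_n$ and this $\delta$. Along a subsequence, the same $l$ works for all $n$. Shrink $\Omega$ around $\psi(u_l)\in Y$. Then for all $n$, all $y\in\Sigma\cap\Omega$ and all $a\in T_y\Sigma$, there is a field with
\[
V(y)=a,\qquad\Lip V\le C|a|,\qquad|\ip V{\nabla f_n}|\le C|a||f_n| .
\]

The ends of $J_0$, the atoms of $\lambda$ and the critical values of $s|_\Sigma$ form a null set. Since $\nu(\Omega)>0$, we can choose $y_0=(s_0,z(s_0),w_0)\in Y\cap\Omega$ with $s_0$ outside this set. Near $y_0$, choose a smooth frame $a_1,\dots,a_j$ of $T\Sigma$ with $a_i^s=1$ for all $i$. Let $B\subset\Omega$ be a small ball around $y_0$. If $y\in\Sigma\cap B$, the field with $V(y)=a_i(y)$ has $V^s\ge1/2$ on $B$, and we divide it by $V^s$. So for all $n$, $i$ and $y\in\Sigma\cap B$ there is a field $V_n$ on $B$ with $V_n(y)=a_i(y)$ and
\begin{equation}\label{eq:adm}
V_n^s\equiv1,\qquad|V_n|+\Lip V_n\le C,\qquad|\partial_sW_n+\ip{\nabla_zW_n}{V_n^z}-V_n^w|\le C|f_n| .
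\end{equation}

\emph{Step 2: convergence of $w_n$.} Every neighborhood of $y_0$ has positive $\nu$-measure, while $\alpha_n,\beta_n\to0$ in measure. So there are $s_n\to s_0$ with $w_n(s_n)\to w_0$, $\alpha_n(s_n)\to0$ and $\beta_n(s_n)\to0$.

Let $\ell_n$ be a mollification of $|z_n'|^2$, extended by zero, at a scale tending to zero so slowly that $\|\ell_n\|_\infty\|\alpha_n\|_{L^1}\to0$. Then $\ell_nds$ also converges weakly to $\lambda$. The functions $N_n(s)=\int_{s_n}^s(|z_n'|^2-\ell_n)$ are bounded. They tend to zero almost everywhere, because $s_0$ is not an atom of $\lambda$. Thus $N_n=o_1$.

Fix one sequence of fields satisfying \eqref{eq:adm}, and define $H_n$ by the ODE
\[
H_n'=V_n^w(y_n)+\ip{z_n'}{V_n^z(y_n)}-\ell_n,\qquad H_n(s_n)=w_n(s_n),\qquad y_n(s):=(s,z_n(s),H_n(s)).
\]
We have $|y_n'|\le C(1+|z_n'|+\ell_n)$. Since $s_0$ is not an atom, there is a fixed compact interval $J_1$ around $s_0$ on which, for large $n$, the solution exists and $y_n$ stays in the concentric half of $B$. Also $|\alpha_n||y_n'|=o_1$ on $J_1$.

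Now let $V_n$ be \emph{any} fields satisfying \eqref{eq:adm}, evaluated at $y_n$. Since $f_n(y_n)=w_n-H_n$, the chain rule and \eqref{eq:adm} give
\[
w_n'=V_n^w+\ip{\nabla_zW_n}{z_n'-V_n^z}+O(|w_n-H_n|).
\]
Insert \eqref{eq:force} and \eqref{eq:power}, and use $\ip{\alpha_n}{(V_n^z(y_n))'}=o_1$. We obtain
\begin{equation}\label{eq:key}
\big(w_n+\beta_n-\ip{\alpha_n}{V_n^z}\big)'+|z_n'|^2=V_n^w+\ip{z_n'}{V_n^z}+O(|w_n-H_n|)+o_1 .
\end{equation}
For the fields that define $H_n$, put $G_n=w_n-H_n+\beta_n-\ip{\alpha_n}{V_n^z}+N_n$. Then $G_n(s_n)\to0$ and $w_n-H_n=G_n+o_1$. By \eqref{eq:key}, $|G_n'|\le C|G_n|+o_1$. Gr\"onwall's inequality gives $G_n\to0$ uniformly, so $w_n-H_n=o_1$ on $J_1$.

The $H_n$ have uniformly bounded variation. By Helly's theorem they converge pointwise to a function $w$ of bounded variation. Hence $w_n\to w$ in $L^1(J_1)$, and $y_n\to y:=(s,z(s),w(s))$ pointwise. The image of Lebesgue measure on $J_1$ under $y$ is at most $\nu$. So $y(s)\in Y\cap B\subset\Sigma$ for almost every $s\in J_1$.

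\emph{Step 3: the limit equation.} Fix $i$ and $\tilde y\in\Sigma\cap B$, and take fields with $V_n(\tilde y)=a_i(\tilde y)$. Along a subsequence they converge uniformly to a $C$-Lipschitz field $V$, and then $V_n(y_n)\to V(y)$ in $L^2$. Passing to the limit in \eqref{eq:key} in the sense of distributions gives
\[
dw+\lambda=\big(V^w(y)+\ip{z'}{V^z(y)}\big)\,ds
\]
in the interior of $J_1$. So $dw+\lambda=\phi\,ds$ for an integrable function $\phi$ that does not depend on $i$ or $\tilde y$. Moreover,
\[
|\phi(s)-a_i^w(\tilde y)-\ip{z'(s)}{a_i^z(\tilde y)}|\le C(1+|z'(s)|)\,|y(s)-\tilde y|\qquad\text{for a.e. }s .
\]
Use this for a countable dense set of $\tilde y$, and let $\tilde y\to y(s)$. Since the $a_i$ form a frame,
\begin{equation}\label{eq:normal}
(-\phi(s),\,z'(s),\,1)\perp T_{y(s)}\Sigma\qquad\text{for a.e. }s\in J_1 .
\end{equation}

\emph{Step 4: strong convergence and smoothness.} Choose an interior point $s_1$ of $J_1$ at which $y(s_1)\in\Sigma$, \eqref{eq:normal} holds, and $w$ is continuous. By \eqref{eq:normal}, the vector $(0,0,1)$ is not tangent to $\Sigma$ at $y(s_1)$. So near this point $\Sigma$ lies in the graph of a smooth function of $(s,z)$. After changing $w$ on a null set, $y$ is therefore an absolutely continuous curve in $\Sigma$ near $s_1$.

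Apply \eqref{eq:normal} to the tangent vector $y'=(1,z',w')$. This gives $\phi=|z'|^2+w'$. Comparing with $dw+\lambda=\phi\,ds$, we find that $\lambda=|z'|^2ds$ near $s_1$. So on a small compact interval $J$ around $s_1$ the $L^2$ norms of $z_n'$ converge to that of $z'$, and the convergence is strong.

Finally, \eqref{eq:normal} says that $y'(s)$ is a critical point of $a\mapsto\frac12|a^z|^2+a^w$ on the affine space $\{a\in T_{y(s)}\Sigma:a^s=1\}$. This quadratic function is strictly convex, because $a\mapsto a^z$ is injective on that space. Its minimizer is thus a smooth vector field on $\Sigma$ near $y(s_1)$. The curve $y$ is an integral curve of this field, so it is $C^\infty$.
\end{proof}

\subsection{Approximation by polynomial curves}

Fix a slow window $I_*=I_i$, and put
\[
X_0=\avg_{I_*}|\dot g|^2=h^2D_i,\qquad\rho=\tau\sqrt{X_0}\le h .
\]
If $X_0=0$, Thm.~\ref{thm:slow} follows from \eqref{eq:A}, so assume $X_0>0$. On $I_*$ the curve has length at most $\rho$. Write it as $x(t)\in\R^m$ in normal coordinates centered at $g(i\tau)$, so that $|x|\le\rho$. For the rest of this appendix, gradients and norms are the Euclidean ones of this chart. All bounds are uniform in the center of the chart.

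Let $L(x,y)=\frac12\dist(x,y)^2$ be half the squared Riemannian distance, and let $\cL(x,u)=h^{-2}L(x,x+hu)$. The function $L$ is smooth and vanishes to second order on the diagonal. Hence, when $|x|+|x+hu|\le C\rho$ and $l+j\le3$,
\begin{equation}\label{eq:L}
|\partial_x^l\partial_u^j\cL|\le C|u|^{2-j}\ \ (j\le2),\qquad|\partial_u^3\cL|\le C,\qquad\partial_u^2\cL=\mathrm{Id}+O(\rho).
\end{equation}
For any curve $q$, put $\Dh q(t)=(q(t+h)-q(t))/h$ and $\mathbf q=(q,\Dh q)$, and define
\begin{align}
\Psi[q](t)&=-h^{-2}\big[\partial_1L(q(t),q(t+h))+(1-\gamma h)\,\partial_2L(q(t-h),q(t))\big]\label{eq:Psi1}\\
&=\frac{\partial_u\cL(\mathbf q(t))-\partial_u\cL(\mathbf q(t-h))}h-\partial_x\cL(\mathbf q(t))+\gamma\,\partial_u\cL(\mathbf q(t-h)).\label{eq:Psi2}
\end{align}
The Riemannian gradient of $L(\cdot,y)$ at $x$ is $-\log_xy$. So in terms of covectors, \eqref{eq:res} reads
\begin{equation}\label{eq:chart}
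\nabla U(x)+\Psi[x]=e .
\end{equation}

Let $P$ be the Taylor polynomial of $U$ of degree $M$ at $0$. Let $a_q(t)$ be obtained from \eqref{eq:Psi1} by replacing $\partial_1L$ and $\partial_2L$ with their Taylor polynomials of degree $M$ at $(0,0)$. If $q$ is a polynomial curve, so is $a_q$.

\begin{definition}[Approximation]
Let $I\subset I_*$ be an interval. Let $q:\R\to\R^m$ and $b:\R\to\R$ be polynomials of degrees at most $2p+3$ and $(M+1)(2p+3)$, respectively. Put
\[
z(t)=x(t)-q(t),\qquad W(t,z)=P(q(t)+z)+\ip{a_q(t)}z-b(t).
\]
We call $(I,q,b)$ an \emph{$X$-approximation} if
\[
\sup_I|z|\le|I|\sqrt X,\qquad\avg_I|\dot z|^2\le X,\qquad\avg_I|W(t,z(t))|\le\gamma|I|X .
\]
\end{definition}

The polynomial $W$ is the potential seen in the frame moving with $q$, including the inertial force. Its degree is bounded in terms of $p$. By \eqref{eq:avgs} and $|U(x)-P(x)|\le C\rho^{M+1}\le CX_0$, the triple $(I_*,0,E_i)$ is a $C_0X_0$-approximation for some constant $C_0\ge1$.

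\begin{lemma}[Improvement]\label{lem:improve}
There is $\sigma_0>0$, depending only on $\M$ and $p$, such that the following holds for small $h$. Let $(I,q,b)$ be an $X$-approximation with
\begin{equation}\label{eq:range}
|I|\ge h\tau,\qquad h^{2p+2}X_0\le X\le C_0X_0 .
\end{equation}
Then for some $\sigma\in[\sigma_0,\frac12]$ there is a $\sigma^{2p+2}X$-approximation on a subinterval of $I$ of length $\sigma|I|$.
\end{lemma}

\begin{proof}
Let $I^\circ$ be the middle half of $I$. We will use the following consequences of \eqref{eq:range}:
\begin{equation}\label{eq:small}
\gamma|I|\ge1/h,\qquad\sqrt X\le C\rho/|I|\le Ch^2\gamma,\qquad\gamma\sqrt X\ge h^{2p+1}\sqrt{X_0},\qquad\rms_IA\le C\sqrt{X_0/h}.
\end{equation}
On $I$ we have $|z|\le C\rho$, hence $|q|\le C\rho$. Markov's inequality gives $|\dot q|\le C\rho/|I|$ and $|\ddot q|\le C\rho/|I|^2$.

\emph{Step 1: the moving frame.} Define
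\begin{gather*}
\pi=\partial_u\cL(\mathbf x)-\partial_u\cL(\mathbf q),\qquad\chi=\partial_x\cL(\mathbf x)-\partial_x\cL(\mathbf q),\\
\Lambda=\cL(\mathbf x)-\cL(\mathbf q)-d\cL(\mathbf q)\mathbf z,\qquad
\Theta=\int_0^1(1-s)\,d^3\cL(\mathbf q+s\mathbf z)(\mathbf z,\mathbf z,\dot{\mathbf q})\,ds .
\end{gather*}
Differentiation and Taylor's formula give the identity
\begin{equation}\label{eq:Lambda}
\dot\Lambda=\ip\chi{\dot z}+\ip\pi{\Dh\dot z}+\Theta .
\end{equation}
Put $\zeta=\sqrt X+|\Dh z|$. Its root mean square on the $h$-neighborhood of $I^\circ$ is at most $C\sqrt X$. On the segment from $\mathbf q$ to $\mathbf x$, the second argument $u$ of $\cL$ satisfies $|u|\le C\rho/|I|+|\Dh z|$. Hence $|u||z|\le C\rho\zeta$. From \eqref{eq:L} we obtain
\begin{equation}\label{eq:frame}
|\pi-\Dh z|\le C\rho\zeta,\qquad|\chi|\le C\Big(\frac\rho{|I|}+\zeta\Big)\zeta,\qquad|\Lambda|\le C\zeta^2,\qquad|\Theta|\le C\frac\rho{|I|}\zeta^2 .
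\end{equation}
For the last bound, the terms containing $\dot q$ are at most $C|\dot q|(|u||z|+|\Dh z|)^2$. Those containing $\Dh\dot q$ are at most $C\rho|I|^{-2}(|\Dh z|^2+|z||\Dh z|+|u||z|^2)$, and $|z|\le|I|\zeta$.

\emph{Step 2: force and power.} On $I^\circ$, the Taylor errors satisfy
\begin{equation}\label{eq:taylor}
|\nabla U(x)-\nabla P(x)|+|\Psi[q]-a_q|\le Ch^{-1}\rho^M\le Ch^{M-2}\tau\sqrt{X_0}=Ch^{2p+2}\sqrt{X_0}\le Ch\gamma\sqrt X .
\end{equation}
By \eqref{eq:resbound} and \eqref{eq:small}, also $\rms_Ie\le Ch\gamma\sqrt X$.

The polynomial $q$ has degree at most $M$, so $|z^{(M+1)}|=|x^{(M+1)}|\le CA$ by \eqref{eq:der}. The interpolation inequality for derivatives, applied on subintervals of length comparable to $\sqrt h$, gives
\[
h\rms_I\ddot z\le Ch^{1/2}\rms_I\dot z+Ch^{(M+1)/2}\rms_Iz^{(M+1)}\le C\sqrt{hX}+Ch^{M/2}\sqrt{X_0}\le C\sqrt{hX}.
\]
Together with \eqref{eq:frame}, this shows that $\rms_{I^\circ}(\pi(\cdot-h)-\dot z)\le C\sqrt{hX}$.

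Now $\nabla_zW=\nabla P(x)+a_q$. Subtract \eqref{eq:Psi2} for $q$ from \eqref{eq:Psi2} for $x$, and use \eqref{eq:chart}. With $\bar\pi(t)=h^{-1}\int_{t-h}^t\pi$, we get
\begin{equation}\label{eq:force2}
-\nabla_zW(t,z)=\tfrac d{dt}\bar\pi-\chi+\gamma\dot z+e_1,\qquad\rms_{I^\circ}e_1\le C\gamma\sqrt{hX}.
\end{equation}
Put $K(t)=h^{-1}\int_t^{t+h}\ip{\pi(t'-h)}{\dot z(t')}\,dt'-\Lambda(t)$. Then $\avg_{I^\circ}|K|\le CX$. By \eqref{eq:Lambda}, $\dot K=\ip{\frac d{dt}\bar\pi-\chi}{\dot z}-\Theta$. Therefore
\begin{equation}\label{eq:power2}
-\ip{\nabla_zW(t,z)}{\dot z}=\dot K+\gamma|\dot z|^2+\Theta+\ip{e_1}{\dot z}.
\end{equation}

\emph{Step 3: blow-up.} Parametrize $I$ by $t=\min I+|I|s$, and rescale:
\[
\hat z(s)=\frac{z(t)}{|I|\sqrt X},\qquad\hat W(s,\hat z)=\frac{W(t,|I|\sqrt X\,\hat z)}{\gamma|I|X},\qquad\alpha=\frac{\bar\pi}{\gamma|I|\sqrt X},\qquad\beta=\frac K{\gamma|I|X}.
\]
Then $\hat z$ is bounded in $H^1$, and $\hat w(s)=\hat W(s,\hat z(s))$ is bounded in $L^1$. On $J_0=[\frac14,\frac34]$ we have $\|\alpha\|_{L^2}+\|\beta\|_{L^1}\le Ch$. Divide \eqref{eq:force2} by $\gamma\sqrt X$ and \eqref{eq:power2} by $\gamma X$. By \eqref{eq:small} and \eqref{eq:frame}, we obtain \eqref{eq:force} and \eqref{eq:power} with errors of $L^1$ norm $O(\sqrt h)$.

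Suppose the lemma is false. Then there are step sizes $h_n\to0$, together with potentials, slow windows and approximations satisfying \eqref{eq:range}, for which no $\sigma\in[1/n,1/2]$ works. By Lemma~\ref{lem:compact}, along a subsequence, $\hat z_n\to\hat z_\infty$ in $H^1(J)$ and $\hat w_n\to\hat w_\infty$ in $L^1(J)$, with smooth limits. From here on, constants may depend on these limits, but not on $n$ or $\sigma$. We omit the index $n$.

\emph{Step 4: the new approximation.} Let $\hat q$ and $\hat b$ be the Taylor polynomials of degree $2p+3$ of $\hat z_\infty$ and $\hat w_\infty$ at an interior point $s_1$ of $J$. Set
\[
\tilde q(t)=|I|\sqrt X\,\hat q(s),\qquad q_1=q+\tilde q,\qquad b_1=b-\ip{a_q}{\tilde q}+\gamma|I|X\,\hat b(s).
\]
These polynomials have admissible degrees. The corresponding $z_1=z-\tilde q$ and $W_1$ satisfy
\begin{equation}\label{eq:W1}
W_1(t,z_1)=W(t,z)-\gamma|I|X\,\hat b+\ip{a_{q_1}-a_q}{z_1}.
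\end{equation}

We claim that $|a_{q_1}-a_q|\le C\gamma\sqrt X$ on $I^\circ$. By \eqref{eq:taylor}, which also holds for $q_1$, it suffices to bound $\Psi[q_1]-\Psi[q]$. Define $\pi$ and $\chi$ as in Step 1, with $q_1$ in place of $x$. Since $|\tilde q^{(j)}|\le C\sqrt X|I|^{1-j}$, the estimates \eqref{eq:frame} give $|\chi|+\gamma|\pi|\le C\gamma\sqrt X$. Next, $\pi$ is the mean of $\partial_x\partial_u\cL\,\tilde q+\partial_u^2\cL\,\Dh\tilde q$ over the segment from $\mathbf q$ to $\mathbf q_1$. By \eqref{eq:L}, the two coefficients are $O(|I|^{-1})$ and $O(1)$, and their time derivatives are $O(|I|^{-2})$ and $O(|I|^{-1})$. So $|\dot\pi|\le C\sqrt X/|I|\le C\gamma\sqrt X$. The claim now follows from \eqref{eq:Psi2}.

Let $J_\sigma=[s_1,s_1+\sigma]\subset J$. By strong convergence, Taylor's theorem, \eqref{eq:W1} and the claim,
\begin{gather*}
\limsup_{n\to\infty}\ \sup_{J_\sigma}\frac{|z_1|}{|I|\sqrt X}\le C\sigma^{2p+4},\qquad
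\limsup_{n\to\infty}\ \frac{\rms_{J_\sigma}\dot z_1}{\sqrt X}\le C\sigma^{2p+3},\\
\limsup_{n\to\infty}\ \frac{\avg_{J_\sigma}|W_1(t,z_1)|}{\gamma|I|X}\le C\sigma^{2p+4}.
\end{gather*}
A $\sigma^{2p+2}X$-approximation requires these three quantities to be at most $\sigma^{p+2}$, $\sigma^{p+1}$ and $\sigma^{2p+3}$, respectively. So one fixed small $\sigma$ works for all large $n$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:slow}]
Start from $(I_*,0,E_i)$ and apply Lemma~\ref{lem:improve} repeatedly. At each stage $X=C_0X_0(|I|/\tau)^{2p+2}$, so \eqref{eq:range} holds as long as $|I|\ge h\tau$. We end with an $X$-approximation such that
\[
\sigma_0h\tau\le|I|<h\tau,\qquad X\le C_0h^2\gamma^2X_0 .
\]
Put $\omega=\sqrt{X_0/h}=\sqrt{hD_i}\le\gamma$. Then $\rms_I\dot q\le\rms_I\dot x+\sqrt X\le C\omega$. Since $q$ has bounded degree, $|\dot q|\le C\omega$ and $|\ddot q|\le C\omega/|I|\le C\gamma\omega$ on $I$.

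By averaging, some $t=kh$ with $[t-h,t+h]\subset I$ satisfies $\int_{t-h}^{t+h}|\dot z|^2\le ChX$. Then $|\Dh z|\le C\sqrt X\le Ch\gamma\omega$ at both $t$ and $t-h$. Consequently,
\[
|\Dh x(t)|+|\Dh x(t-h)|\le C\omega,\qquad|\Dh x(t)-\Dh x(t-h)|\le Ch\gamma\omega .
\]
The first bound gives $|v_k|\le C\omega$. By \eqref{eq:L} and \eqref{eq:Psi2}, $|\Psi[x](t)|\le C(\gamma\omega+\omega^2)\le C\gamma\omega$. Since $e(kh)=0$, \eqref{eq:chart} gives $|\nabla U(g_k)|\le C\gamma\omega$.
\end{proof}

\section{More details about the convergence rates}

We use two observations. First, at the time $kh$ given by Thm.~\ref{thm:slow}, \eqref{eq:E} implies
\begin{equation}\label{eq:good}
|E(kh)-U(g_k)|\le CA_k^2\le ChD_i .
\end{equation}
Second, since $|\nabla^2U|\le1$, we have $U(\exp_g(-s\nabla U(g)))\le U(g)-(s-s^2/2)|\nabla U(g)|^2$ for $0\le s\le1$. So if $S_0$ is a connected component of a sublevel set, then
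\begin{equation}\label{eq:self}
|\nabla U|^2\le2\big(U-\min\nolimits_{S_0}U\big)\qquad\text{on }S_0 .
\end{equation}

\begin{proof}[Proof of Thm.~\ref{thm:smooth}]
Let $\Delta=U(g_0)-\min U$. By \eqref{eq:sandwich} and \eqref{eq:self}, $0\le E-\min U\le2\Delta$. So $D_i\le4\Delta$ for all $i$. By Thm.~\ref{thm:fast}, some window with $i\le h^{-5}$ is slow. Thm.~\ref{thm:slow} then gives $k\le(h^{-5}+1)h^{-p-3}\le h^{-p-9}=\gamma^{-1-9/p}$ with
\[
|\nabla U(g_k)|^2\le Ch\gamma^2D_i\le\gamma^2\min\{\gamma^2,\Delta\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:PL}]
Consider a slow window in which every iterate has gradient larger than $\eps$, and take $k$ from Thm.~\ref{thm:slow}. Then $\eps^2\le D_i\le1$. By \eqref{eq:PL}, $\dist(U(g_k),S)\le Ch\kappa\gamma^2D_i\le D_i$. With \eqref{eq:good} and \eqref{eq:drop}, this gives $\dist(E_i,S)\le CD_i$.

For $\lambda<D_i\le2\lambda$, the values $E_i$ are at least $\lambda/2$ apart and lie within $C\lambda$ of $S$. So each dyadic range of $D_i$ contains at most $C|S|$ such windows. Hence at most $h^{-5}+C|S|\log(1/\eps)$ windows, fast or slow, contain no iterate with gradient at most $\eps$. Each window lasts $h^{-p-3}$ iterations, and the claim follows for small $h$.
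\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:well}]
Let $\Delta=U(g_0)-U_*$. If $\Delta=0$, the iterates are constant by \eqref{eq:self}. Otherwise, as long as $g(t)\in S_0$, \eqref{eq:sandwich} and \eqref{eq:self} give
\[
0\le(1-Ch)(U(g(t))-U_*)\le E(t)-U_*\le(1+Ch)\Delta .
\]
So $U(g(t))<u$, and by continuity the curve never leaves $S_0$. In particular, $D_i\le2(E_i-U_*)$ for all $i$.

In a slow window, \eqref{eq:drop}, \eqref{eq:good}, the P{\L} inequality and Thm.~\ref{thm:slow} give
\[
E_{i+1}-U_*\le U(g_k)-U_*+ChD_i\le ChD_i\le\exp(-1)\,(E_i-U_*).
\]
In a fast window $E_{i+1}\le E_i$. By Thm.~\ref{thm:fast} and \eqref{eq:drop}, every $k$ with $kh\in I_i$ therefore satisfies
\[
U(g_k)-U_*\le(1+Ch)\,\Delta\exp\big(-\max\{i-h^{-5},0\}\big).
\]
For small $h$ we have $k\gamma^{1+9/p}\le(i+1)h^6\le\frac12+\max\{i-h^{-5},0\}$ and $(1+Ch)\exp(\frac12)\le2$. The claim follows.
\end{proof}

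\begin{proof}[Proof of Cor.~\ref{cor:analytic}]
Choose $p\ge9/(2\eta)$ and normalize $U$. Where $|\nabla U|>\eps$, we have $\dist(U,S)\le C|\nabla U|^{1/\theta}\le C\eps^{1/\theta-2}|\nabla U|^2$, with $C$ depending on $U$ and $p$. Apply Thm.~\ref{thm:PL} with $\kappa=C\eps^{1/\theta-2}$ and $\gamma=\min\{\kappa^{-1/2},h_0^p\}$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
Here constants depend on $m$ and $r$. For small $\rho$, take a Hamiltonian cycle in a cubic grid of mesh $C\rho$ that has an even number of points per side and side length about $1$. Round its corners with one fixed smooth profile. We obtain a closed curve $\Gamma$ of length $\ell\asymp\rho^{1-m}$, which has a tubular neighborhood of radius $2\rho$ if $C$ is large.

In this neighborhood, let $s\in\R/\ell\mathbb Z$ be the arclength coordinate of the nearest point of $\Gamma$, and let $y=\dist(\cdot,\Gamma)^2/\rho^2$. Then $\nabla s\perp\nabla y$ and $|\nabla s|\ge c$. By scaling, $|\nabla^js|\le C\rho^{1-j}$ and $|\nabla^jy|\le C\rho^{-j}$ for $1\le j\le r$. Fix a smooth $\phi:[0,\infty)\to[0,1]$ with $\phi(0)=1$ and $\phi=0$ on $[1,\infty)$. Put
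\[
U=-a\,\phi(y)\big(2+\sin(2\pi s/\ell)\big),\qquad a=c\rho^r,
\]
extended by zero. Then $|\nabla^jU|\le Ca\rho^{-j}\le1$ for $j\le r$. Let $g_0\in\Gamma$ have $s=0$.

Put $\mathcal E_k=U(g_k)+\frac12|\xi_k|^2$, so that $\mathcal E_0=-2a$. While $\mathcal E_k\le-a$, we have $|\xi_k|\le2\sqrt a$ and $|\xi_{k+1}|\le3\sqrt a$. Since $|\xi_{k+1}+h_k\nabla U(g_k)|\le|\xi_k|$, Taylor's formula gives
\[
\mathcal E_{k+1}-\mathcal E_k\le\tfrac12\sup|\nabla^2U|\,|\xi_{k+1}|^2\le Ca^2/\rho^2 .
\]
So $\mathcal E_k\le-a$ for $k\le c\rho^2/a$. Because $r>2m+2$, this range contains all $k\le\ell/\sqrt a$ when $\rho$ is small.

In that range $\phi(y)\ge1/3$ at $g_k$, and $s$ changes by at most $C\sqrt a$ per step. Hence $|s|\le\ell/8$ and $|\nabla U(g_k)|\ge ca/\ell$ for all $k\le c\ell/\sqrt a$. Choose $\rho\asymp\eps^{1/(r+m-1)}$ so that $ca/\ell>\eps$. Then $\ell/\sqrt a\asymp\eps^{-1/2}\rho^{-(m-1)/2}$, which is the stated bound.
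\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:eig}]
Let $Y=X^\top BX$, and let $\delta$ be the Frobenius norm of its off-diagonal part. In the Frobenius metric, $|\nabla U(X)|=\|NY-YN\|_F\ge\delta$. By Weyl's inequality, the eigenvalues of $B$ can be ordered so that $|Y_{ii}-\lambda_i|\le\delta$ for all $i$.

We claim that $|Y_{ii}-\lambda_i|\le4\delta^2/\mu$. This is clear if $\delta\ge\mu/4$. Otherwise, $Y_{ii}$ is a Rayleigh quotient with residual at most $\delta$, and its distance from all the other eigenvalues is at least $3\mu/4$. The error of a Rayleigh quotient is at most the squared residual divided by this distance \cite[Sec.~11.7]{parlett}. This proves the claim.

Since $U=\sum_iiY_{ii}$, inequality \eqref{eq:PL} holds everywhere with $\kappa=2n(n+1)/\mu$. Here $S$ consists of the at most $n!$ numbers $\sum_ii\lambda_i$ given by the orderings of the eigenvalues. Take $p\ge9/(2\eta)$. The norm $\|U\|_{C^r}$ is bounded in terms of $n$ and $p$. Divide $U$ by this bound and apply Thm.~\ref{thm:PL}.
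\end{proof}

\end{document}
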